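# A COMPOSITE VISCOSITY METHOD FOR STRICT PSEUDOCONTRACTIONS IN HILBERT SPACES AND THE SHARP CONSTANT $3-2\sqrt2$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Razani and Yazdi (2012) proved strong convergence of a two-step viscosity method for a convergent sequence of nonexpansive mappings. We extend their theorem, without changing the iteration, to $\kappa$-strict pseudocontractions with $\kappa\le\beta(1-\beta)/(1+\beta)$, where $\beta$ is the weight of the second step. The mappings must converge pointwise, the fixed points of the limit must be their common fixed points, and successive mappings must differ at $z$ by at most $\varepsilon_n(1+\|z\|)$. For constant $\kappa>0$ and $\beta$ and nonincreasing $\varepsilon_n$, we find the necessary and sufficient condition for convergence on all such problems in infinite dimensions. It restricts $\varepsilon_n^2$ in the interior of the parameter region and $\varepsilon_n^{4/3}$ on its boundary. The largest admissible $\kappa$ is $3-2\sqrt2$.

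**KEYWORDS:** Fixed point; Strict pseudocontraction; Viscosity approximation; Hybrid steepest descent method; Variational inequality.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space. For $\kappa\in[0,1)$, a mapping $S:H\to H$ is a *$\kappa$-strict pseudocontraction* [6] if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(x-Sx)-(y-Sy)\|^2\quad\text{for all }x,y\in H .$$
The value $\kappa=0$ gives the nonexpansive mappings. If $\kappa>0$, then $S$ can move a point away from its fixed point set $Fix(S)$. An operator $F$ is *$\eta$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in H$.

For a nonexpansive $S$ and a contraction $f$, Moudafi [12] and Xu [17] studied the viscosity iteration
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sx_n. \tag{1.1}$$
Building on Yamada [18] and Marino and Xu [10], Tian [16] included a Lipschitzian strongly monotone operator $F$:
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)Sx_n. \tag{1.2}$$
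Razani and Yazdi [13] added a second step and allowed a sequence of nonexpansive mappings:
$$\begin{cases}y_n=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)S_nx_n,\\ x_{n+1}=(1-\beta_n)y_n+\beta_nS_ny_n,\qquad n\ge1.\end{cases} \tag{1.3}$$
Their result, recalled as Theorem 2.4, uses the summability condition of Aoyama, Kimura, Takahashi and Toyoda [3]. It gives strong convergence to the solution $q\in C=\bigcap_nFix(S_n)$ of
$$\langle(\mu F-\gamma f)q,z-q\rangle\ge0\quad\text{for all }z\in C. \tag{1.4}$$

General convergence principles for methods of this type are due to Aoyama and Kimura [2] and Aoyama and Kohsaka [4]. See Sulaver [15] for recent work on countable families. The mappings in these papers never increase the distance to a common fixed point.

The standard treatment of a strict pseudocontraction is to replace it by $(1-t)I+tS$ with $0<t\le1-\kappa$, which is nonexpansive; see [6, 11, 19], and [9] for demicontractive mappings. This handles every $\kappa<1$, but it changes the iteration. Without such a change, (1.1) and (1.2) can diverge for every $\kappa>0$, as $S=-\frac{1+\kappa}{1-\kappa}I$ shows.

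We prove that (1.3) behaves differently: its second step can compensate for the expansion in the next unrelaxed step. Theorem 3.1 allows variable $\kappa_n$ and $\beta_n$ and contains the theorem of [13]. To describe its sharpness, take constant $\kappa>0$ and $\beta$, and $\alpha_n\to0$ with $\sum\alpha_n=\infty$. Consider, in infinite dimensions, all families with $S_n\to S$ pointwise, $Fix(S)=C\neq\emptyset$ and $\|S_{n+1}z-S_nz\|\le\varepsilon_n(1+\|z\|)$, where $\{\varepsilon_n\}$ is nonincreasing. Theorem 3.2 gives the following answer.

| Parameters | (1.3) converges to $q$ for all such families |
|---|---|
| $\kappa<\beta(1-\beta)/(1+\beta)$ | if and only if $\{\varepsilon_n^2\}$ is negligible |
| $\kappa=\beta(1-\beta)/(1+\beta)$ | if and only if $\{\varepsilon_n^{4/3}\}$ is negligible |
| $\kappa>\beta(1-\beta)/(1+\beta)$ | false, even if $\varepsilon_n=0$ |

Negligible sequences are defined in Section 2. They include summable sequences and sequences that are $o(\alpha_n)$. The maximum of $\beta(1-\beta)/(1+\beta)$ is $3-2\sqrt2$, and above this value no sequence $\{\beta_n\}$ works for all mappings.

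To our knowledge, the results for $\kappa>0$ are new. Several ideas come from earlier work. The composition $S((1-\beta)I+\beta S)$ underlying (1.3) is the Picard–Mann operator, studied for nonexpansive $S$ in [8]. Compensating long steps by short ones is known for gradient descent on convex functions [1, 7]; our mappings need not come from gradients. The decrease of the residual under a Mann step is classical. We use means to locate fixed points as in nonlinear ergodic theory [5] and in [14].

## 2. PRELIMINARIES

We begin with standard facts, obtained by expanding squares.

**Lemma 2.1.** *(I) For all $x,y\in H$, $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$.*

*(II) A mapping $S$ is a $\kappa$-strict pseudocontraction if and only if $A=I-S$ satisfies*
$$2\langle Ax-Ay,x-y\rangle\ge(1-\kappa)\|Ax-Ay\|^2\quad\text{for all }x,y\in H. \tag{2.1}$$
*This holds if and only if $\kappa I+(1-\kappa)S$ is nonexpansive. In particular, $Fix(S)$ is closed and convex.*

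Fix $\{\alpha_n\}\subset[0,1]$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. We call a nonnegative sequence $\{e_n\}$ *negligible* if
$$\nu(m):=\sup\Big\{\sum_{n=k}^le_n:\ m\le k\le l,\ \sum_{n=k}^l\alpha_n\le1\Big\}\longrightarrow0\quad(m\to\infty).$$
Summable sequences and sequences that are $o(\alpha_n)$ are negligible, and so is the sum of two negligible sequences. If $\{e_n\}$ is negligible, then $e_n\to0$, and therefore $\{e_{n-1}\}$ is also negligible.

**Lemma 2.2.** *Let $\lambda>0$, suppose that $\lambda\alpha_n\le1$ for $n>m$, and put $\pi_{N,n}=\prod_{i=n+1}^N(1-\lambda\alpha_i)$. If $\{e_n\}$ is negligible, then*
$$\sum_{n=m+1}^N\pi_{N,n}e_n\le\frac{2\nu(m)}{1-\exp(-\lambda)}\quad\text{for all }N>m,$$
*and the left side tends to $0$ as $N\to\infty$.*

*Proof.* For an integer $j\ge0$, consider the indices $n\in(m,N]$ with $j\le\sum_{i=n+1}^N\alpha_i<j+1$. If there are any, they form an interval $[k,l]$ with $\sum_{i=k+1}^l\alpha_i<1$. On it, $\sum e_n\le2\nu(m)$ and $\pi_{N,n}\le\exp(-\lambda j)$. Summing over $j$ gives the estimate.

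For fixed $n\ge m$, we have $\pi_{N,n}\to0$. Hence the upper limit of the sum is at most $2\nu(m')/(1-\exp(-\lambda))$ for every $m'>m$. Let $m'\to\infty$. □

The next lemma is the main estimate. Its fourth-order bound remains useful in the boundary case $\kappa'=c$.

**Lemma 2.3.** *Let $S$ and $S'$ be strict pseudocontractions with constants $\kappa$ and $\kappa'$ and a common fixed point $q$. Suppose that $0\le\beta<1-\kappa$ and $\kappa'\le c:=\beta(1-\kappa-\beta)$. Let $y\in H$ and $R>0$ satisfy $\|y-q\|\le R$, and put*
$$g=y-Sy,\qquad x=y-\beta g,\qquad\varepsilon=\|S'x-Sx\|.$$
*Then $\|x-q\|\le\|y-q\|$, $\|x-Sx\|\le\|g\|$, and*
$$\|S'x-q\|^2\le\|y-q\|^2-D+\kappa'(2\varepsilon\|g\|+\varepsilon^2) \tag{2.2}$$
*for a number $D$ satisfying*
$$D\ge(c-\kappa')\|g\|^2\qquad\text{and}\qquad D\ge\frac{c^2\|g\|^4}{36R^2}. \tag{2.3}$$

*Proof.* If $\beta=0$, then $\kappa'=c=0$ and we take $D=0$. Let $\beta>0$, and put
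$$\sigma=1-\kappa-\beta,\qquad g'=x-Sx,\qquad s=2\langle g,y-q\rangle-(1-\kappa)\|g\|^2 .$$
By (2.1) for the pair $y,q$, we have $s\ge0$. Hence $(1-\kappa)\|g\|\le2R$. Expanding the square gives
$$\|x-q\|^2=\|y-q\|^2-\beta s-c\|g\|^2. \tag{2.4}$$
For the pair $y,x$, inequality (2.1) reads $2\beta\langle g-g',g\rangle\ge(1-\kappa)\|g-g'\|^2$, that is,
$$\beta(\|g\|^2-\|g'\|^2)\ge\sigma\|g-g'\|^2. \tag{2.5}$$
These two relations prove the first two assertions. Since
$$\|S'x-q\|^2\le\|x-q\|^2+\kappa'(\|g'\|+\varepsilon)^2,$$
inequality (2.2) holds with $D=\beta s+c\|g\|^2-\kappa'\|g'\|^2$. The first bound in (2.3) follows from $\|g'\|\le\|g\|$. From $\kappa'\le c=\beta\sigma$ and (2.5), we also get
$$D\ge\beta s+\sigma^2\|g-g'\|^2. \tag{2.6}$$

Now apply (2.1) to the pair $x,q$, and use $\|g\|^2-\|g'\|^2\le2\|g\|\|g-g'\|$:
$$\begin{aligned}0&\le2\langle g',x-q\rangle-(1-\kappa)\|g'\|^2\\&=s-2\beta\|g\|^2+2\langle g'-g,x-q\rangle+(1-\kappa)(\|g\|^2-\|g'\|^2)\\&\le s-2\beta\|g\|^2+6R\|g-g'\|.\end{aligned}$$
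Thus $s\ge\beta\|g\|^2$ or $\|g-g'\|\ge\beta\|g\|^2/(6R)$. In the first case, (2.6) and $\sigma\|g\|\le2R$ give $D\ge\beta^2\|g\|^2\ge c^2\|g\|^4/(4R^2)$. In the second case, (2.6) gives $D\ge c^2\|g\|^4/(36R^2)$. □

For comparison, we record the result to be extended. It is not used in our proofs.

**Theorem 2.4** ([13, Theorem 3.1]). *Let $S_n:H\to H$ be nonexpansive, with $\sum_n\sup_{z\in E}\|S_{n+1}z-S_nz\|<\infty$ for every bounded set $E$. Assume that their pointwise limit $S$ satisfies $Fix(S)=\bigcap_nFix(S_n)\ne\emptyset$. Let $f$ be an $\ell$-contraction and let $F$ be $L$-Lipschitzian and $\eta$-strongly monotone, with $0<\mu<2\eta/L^2$ and $0<\gamma\ell<\mu(\eta-\mu L^2/2)<1$. Let $\alpha_n,\beta_n\in[0,1]$ satisfy:*

(I) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(II) *$\beta_n\to0$, or $\sup\beta_n<1$ and $\sum|\beta_{n+1}-\beta_n|<\infty$;*

(III) *$\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_n/\alpha_{n+1}\to1$.*

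*Then (1.3) converges strongly to the solution of (1.4).*

## 3. MAIN RESULTS

We first prove the convergence theorem and then its converse.

**Theorem 3.1.** *For each $n$, let $S_n:H\to H$ be a $\kappa_n$-strict pseudocontraction. Assume that $S_nz\to Sz$ for every $z\in H$, that $C:=Fix(S)=\bigcap_nFix(S_n)\ne\emptyset$, and that*
$$\|S_{n+1}z-S_nz\|\le\varepsilon_n(1+\|z\|)\quad\text{for all }z\in H,\ n\ge1. \tag{3.1}$$
*Let $F$ be $L$-Lipschitzian and $\eta$-strongly monotone, let $f$ be $\ell$-Lipschitzian, and let $\mu>0$ and $\gamma\ge0$ satisfy $\gamma\ell<\mu\eta$. Given $\alpha_n,\beta_n\in[0,1]$, put*
$$c_n=\beta_n(1-\kappa_n-\beta_n),\qquad t_n=\kappa_{n+1}\varepsilon_n^2,$$
*and assume:*

(I) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(II) *$\limsup(\kappa_n+\beta_n)<1$, and $\kappa_{n+1}\le c_n$ for all $n$;*

(III) *$\liminf\beta_n>0$, or $\{|\alpha_{n+1}-\alpha_n|\}$ is negligible;*

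(IV) *either (a) $\{t_n^{2/3}\}$ is negligible, or (b) $\{t_n\}$ is negligible and $\kappa_{n+1}\le\vartheta c_n$ for some $\vartheta\in(0,1)$ and all $n$.*

*Then, for every $x_1\in H$, the sequences $\{x_n\}$ and $\{y_n\}$ defined by (1.3) converge strongly to the unique solution $q\in C$ of (1.4).*

*Proof.* The operator $G=\mu F-\gamma f$ is Lipschitzian and strongly monotone, and $C$ is closed and convex. Hence (1.4) has a unique solution $q$.

Fix $\tau\in(\gamma\ell,\mu\eta)$ and put $\lambda=\tau-\gamma\ell$. The mapping $I-\alpha_n\mu F$ has Lipschitz constant at most $(1-2\alpha_n\mu\eta+\alpha_n^2\mu^2L^2)^{1/2}$. We can therefore choose $b<1$ and $m_0$ such that, for $n\ge m_0$, this mapping is $(1-\alpha_n\tau)$-Lipschitzian and
$$\alpha_n\tau\le\tfrac12,\qquad\kappa_n+\beta_n\le b,\qquad t_n\le1 .$$
Set $e_n=t_{n-1}^{2/3}$ in case (a) and $e_n=t_{n-1}$ in case (b). This sequence is negligible. Write
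$$w_n=S_nx_n,\qquad g_n=y_n-S_ny_n,\qquad a_n=\|y_n-q\|^2,\qquad u_n=\frac{c_n\|g_n\|^2}{1+a_n}.$$
The letter $K$ denotes constants independent of $n$ and $N$. The proof has five steps.

**Step 1.** For $n>m_0$,
$$a_n+\frac{u_{n-1}^2}{144}\le(1-\lambda\alpha_n)a_{n-1}+Ke_n(1+a_{n-1})-2\alpha_n\langle Gq,y_n-q\rangle. \tag{3.2}$$

Apply Lemma 2.3 to $S_{n-1}$ and $S_n$, with $\beta=\beta_{n-1}$, $y=y_{n-1}$ and $R^2=1+a_{n-1}$. Then $x=x_n$ and
$$\|x_n-q\|^2\le a_{n-1}. \tag{3.3}$$
In particular, $1+\|x_n\|\le K_0R$ with $K_0=2+\|q\|$. Abbreviate $t=t_{n-1}$ and $u=u_{n-1}$. By (3.1) and (II), we have $\kappa_n\varepsilon^2\le K_0^2R^2t$ and $\kappa_n\|g_{n-1}\|^2\le R^2u$. Thus
$$\|w_n-q\|^2\le a_{n-1}-D+R^2\big(2K_0\sqrt{tu}+K_0^2t\big),\qquad D\ge R^2u^2/36 .$$

In case (a), Young's inequality with exponents $4$ and $4/3$ gives $2K_0\sqrt{tu}\le u^2/72+Kt^{2/3}$. In case (b), we also have $D\ge(1-\vartheta)R^2u$, and we use $2K_0\sqrt{tu}\le(1-\vartheta)u/2+Kt$. In both cases, the last term in the bound for $\|w_n-q\|^2$ is at most $D/2+KR^2e_n$. Since $R\ge1$,
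$$\|w_n-q\|^2\le a_{n-1}-u_{n-1}^2/72+Ke_n(1+a_{n-1}). \tag{3.4}$$

Next, $y_n-q=v_n-\alpha_nGq$, where
$$v_n=(I-\alpha_n\mu F)w_n-(I-\alpha_n\mu F)q+\alpha_n\gamma(f(x_n)-f(q)).$$
We have $\|v_n\|\le(1-\alpha_n\tau)\|w_n-q\|+\alpha_n\gamma\ell\|x_n-q\|$, and the two coefficients have sum at most $1$. Convexity of the square and Lemma 2.1 yield
$$a_n\le(1-\alpha_n\tau)\|w_n-q\|^2+\alpha_n\gamma\ell\|x_n-q\|^2-2\alpha_n\langle Gq,y_n-q\rangle .$$
Inserting (3.3) and (3.4) proves (3.2).

**Step 2.** The sequences $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ are bounded.

Let $\pi_{N,n}$ be as in Lemma 2.2. By that lemma, we can fix $m\ge m_0$ so that the constant in (3.2) satisfies $K\sum_{n=m+1}^N\pi_{N,n}e_n\le1/2$ for all $N>m$. From now on, unmarked sums run over $m<n\le N$. Put $\omega_{N,n}=\lambda\alpha_n\pi_{N,n}$. Then
$$\sum\omega_{N,n}=1-\pi_{N,m}\to1,\qquad\omega_{N,n}\to0\ \text{ for each fixed }n .$$
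Iterating (3.2), we obtain
$$a_N+\frac1{144}\sum\pi_{N,n}u_{n-1}^2\le\pi_{N,m}a_m+K\sum\pi_{N,n}e_n(1+a_{n-1})-\frac2\lambda\sum\omega_{N,n}\langle Gq,y_n-q\rangle. \tag{3.5}$$
Hence $M_N=\max_{m\le n\le N}a_n$ satisfies
$$M_N\le a_m+\tfrac12(1+M_N)+\tfrac2\lambda\|Gq\|\sqrt{M_N}.$$
So $\{a_n\}$ is bounded. The other two sequences are bounded by (3.3) and (3.4).

**Step 3.** Call a bounded real sequence $\{r_n\}$ *null in the mean* if $\sum\omega_{N,n}|r_n|\to0$. Every sequence tending to zero has this property. We claim that so do
$$\sqrt{\beta_n}\|g_n\|,\qquad\|x_n-y_{n-1}\|,\qquad\sqrt{\kappa_n}\|x_n-w_n\|,\qquad\|y_n-w_n\|. \tag{3.6}$$

By (3.5) and Step 2, $\sum\pi_{N,n}u_{n-1}^2\le K$. In particular, $\{u_n\}$ is bounded. Since $\pi_{N,n}\le\pi_{N,n+1}$ for $n<N$, also $\sum\pi_{N,n}u_n^2\le K$. For every $j>m$, it follows that
$$\limsup_{N\to\infty}\sum\omega_{N,n}(u_{n-1}^2+u_n^2)\le K\sup_{n>j}\alpha_n .$$
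Let $j\to\infty$. By Hölder's inequality, $\{\sqrt{u_n}\}$ and $\{\sqrt{u_{n-1}}\}$ are null in the mean.

As $c_n\ge(1-b)\beta_n$, we have $\beta_n\|g_n\|^2\le Ku_n$. Since $x_n-y_{n-1}=-\beta_{n-1}g_{n-1}$, this settles the first two sequences in (3.6). For the third, Lemma 2.3 gives $\|x_n-S_{n-1}x_n\|\le\|g_{n-1}\|$, so
$$\sqrt{\kappa_n}\|x_n-w_n\|\le\sqrt{c_{n-1}}\|g_{n-1}\|+K\sqrt{t_{n-1}}\le K\big(\sqrt{u_{n-1}}+\sqrt{t_{n-1}}\big).$$
Finally, $\|y_n-w_n\|\le K\alpha_n\to0$.

**Step 4.** Every weak cluster point of $\bar y_N=\sum\omega_{N,n}y_n$ belongs to $C$.

We first show that, for each $z\in H$,
$$\limsup_{N\to\infty}\sum\omega_{N,n}\big(\|y_n-Sz\|^2-\|y_n-z\|^2\big)\le b\|z-Sz\|^2. \tag{3.7}$$
If $\liminf\beta_n>0$, then $\{\|g_n\|\}$ is null in the mean. In that case (3.7) follows from $S_nz\to Sz$ and
$$\|y_n-g_n-S_nz\|^2\le\|y_n-z\|^2+b\|g_n-(z-S_nz)\|^2 .$$

Suppose instead that $\{|\alpha_{n+1}-\alpha_n|\}$ is negligible. We have
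$$\|w_n-S_nz\|^2\le\|x_n-z\|^2+\big(\sqrt{\kappa_n}\|x_n-w_n\|+\sqrt b\,\|z-S_nz\|\big)^2 .$$
By Step 3, there is a sequence $\{r_n\}$, null in the mean, such that
$$\|y_n-Sz\|^2\le\|y_{n-1}-z\|^2+b\|z-Sz\|^2+r_n .$$
Moreover, for $m+2\le n\le N$,
$$|\omega_{N,n}-\omega_{N,n-1}|\le\lambda\pi_{N,n}\big(|\alpha_n-\alpha_{n-1}|+\lambda\alpha_{n-1}\alpha_n\big).$$
The sum of these quantities tends to $0$ by Lemma 2.2. Also $\omega_{N,m+1}\to0$ and $\omega_{N,N}\to0$. Summation by parts therefore gives
$$\sum\omega_{N,n}\big(\|y_{n-1}-z\|^2-\|y_n-z\|^2\big)\to0,$$
and (3.7) follows again.

Expanding the squares in (3.7), we get
$$2\limsup_{N\to\infty}\langle\bar y_N-z,z-Sz\rangle+(1-b)\|z-Sz\|^2\le0 .$$
If $z$ is a weak cluster point of $\{\bar y_N\}$, the upper limit is nonnegative. Hence $Sz=z$.

**Step 5.** $x_n\to q$ and $y_n\to q$.

The sequence $\{\bar y_N\}$ is bounded, so Step 4 and (1.4) give $\liminf_N\langle Gq,\bar y_N-q\rangle\ge0$. Thus the last term of (3.5), with its sign, has nonpositive upper limit. The other two terms on the right tend to $0$, by Step 2 and Lemma 2.2. Therefore $a_N\to0$, and (3.3) gives $x_n\to q$. □

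For constant $\kappa>0$ and $\beta$, the inequality in (II) and both exponents in (IV) are exact.

**Theorem 3.2.** *Let $H$ be infinite dimensional, $\kappa\in(0,1)$ and $\beta\in[0,1]$. Let $\{\alpha_n\}\subset[0,1]$ satisfy (I), and let $\{\varepsilon_n\}$ be nonnegative and nonincreasing. The following are equivalent.*

(i) *Iteration (1.3) with $\beta_n=\beta$ converges strongly to the solution of (1.4) for all $x_1,F,f,\mu,\gamma$ as in Theorem 3.1 and all sequences of $\kappa$-strict pseudocontractions that satisfy (3.1) and converge pointwise to a mapping $S$ with $Fix(S)=\bigcap_nFix(S_n)\neq\emptyset$.*

(ii) *$\kappa\le\beta(1-\beta)/(1+\beta)$ and $\{\varepsilon_n^p\}$ is negligible, where $p=2$ if the inequality is strict and $p=4/3$ if equality holds.*

*Proof.* The inequality in (ii) is the same as $\kappa\le\beta(1-\kappa-\beta)$. It forces $\beta>0$ and $\kappa+\beta<1$. So (ii) implies (i) by Theorem 3.1.

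Assume that (ii) fails. Take $F=I$, $\mu=1/2$ and $f=0$, so that $y_n=(1-\alpha_n/2)S_nx_n$. Put $h=1/(1-\kappa)>1$. We construct nonexpansive mappings $T_n$ and set
$$S_n=(1-h)I+hT_n .$$
These are $\kappa$-strict pseudocontractions by Lemma 2.1. In each example $C=\{0\}$, so $q=0$.

Identify planes with $\mathbb C$, and put $s(\varphi)=2-2\cos\varphi$. For real $t$,
$$|1-t+te^{i\varphi}|^2=1-t(1-t)s(\varphi). \tag{3.8}$$
Define
$$A=h(h-1)=\frac{\kappa}{(1-\kappa)^2},\qquad B=\beta h(1-\beta h)=\frac{\beta(1-\kappa-\beta)}{(1-\kappa)^2}\le\frac14,$$
$$M(\theta,\rho)=\big[(1+As(\theta+\rho))(1-Bs(\theta))\big]^{1/2}.$$

**Step 1.** The case $A>B$.

Choose a small $\theta>0$ with $M(\theta,0)>1$. Let every $T_n$ be the linear mapping that rotates one fixed plane by $\theta$ and vanishes on its orthogonal complement. For $x_1\ne0$ in that plane, (3.8) gives
$$\|x_{n+1}\|=(1-\alpha_n/2)M(\theta,0)\|x_n\|. \tag{3.9}$$
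Hence $\|x_n\|\to\infty$, and (i) fails.

For the rest of the proof, $A\le B$ and $\{\varepsilon_n^p\}$ is not negligible. Put $r=2$ if $A<B$ and $r=4$ if $A=B$. Then $(p-1)(r-1)=1$.

**Step 2.** Choice of rotation angles.

Let $0\le\theta,\rho\le1/2$. Then $0<M(\theta,0)\le1$ and
$$M(\theta,0)\ge M(\theta,0)^2=1-(B-A)s(\theta)-ABs(\theta)^2\ge1-\theta^r .$$
Also $1-Bs(\theta)\ge1/2$, $M(\theta,\rho)\le2$, and
$$s(\theta+\rho)-s(\theta)=4\sin(\theta+\rho/2)\sin(\rho/2)\ge\rho(\theta+\rho)/4 .$$
It follows that $M(\theta,\rho)-M(\theta,0)\ge A\rho(\theta+\rho)/32$. With $c=A/64$, we obtain
$$M(\theta,\rho)\ge1-\theta^r+2c\rho(\theta+\rho). \tag{3.10}$$

Put $\delta_n=\min\{1/2,(1-\kappa)\varepsilon_n/2\}$. This sequence is positive and nonincreasing, and $\{\delta_n^p\}$ is not negligible. Define
$$\theta_n=\inf_{k\ge n}\Big(c\delta_k^{p-1}+\sum_{j=n}^{k-1}\delta_j\Big).$$
Then $\theta_n=\min\{c\delta_n^{p-1},\delta_n+\theta_{n+1}\}$. Consequently,
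$$0<\theta_n\le c\delta_n^{p-1},\qquad0\le\theta_n-\theta_{n+1}\le\delta_n,\qquad c\delta_n^p\le\delta_n\theta_n+(\theta_n-\theta_{n+1}).$$
The first relation gives $\theta_n^{r-1}\le c\delta_n$, so (3.10) implies
$$M(\theta_n,\rho)\ge1+c\rho(\theta_n+\rho)\quad\text{for }\delta_n\le\rho\le\tfrac12. \tag{3.11}$$
The third relation shows that $\{\delta_n\theta_n\}$ is not negligible, because $\sum(\theta_n-\theta_{n+1})<\infty$. Thus there are $d\in(0,1]$ and intervals $[k,l]$, with $k$ arbitrarily large, such that
$$\sum_{n=k}^l\alpha_n\le1,\qquad\sum_{n=k}^l\delta_n\theta_n\ge d. \tag{3.12}$$

**Step 3.** Construction of the mappings.

For $\xi\in\mathbb C\setminus\{0\}$ and $0<\rho\le1/2$, put $v=-ie^{i\rho/2}\xi/|\xi|$ and
$$Q_{\xi,\rho}z=z-2\min\{\langle z,v\rangle^+,\ |\xi|\sin(\rho/2)\}\,v ,$$
where $t^+=\max\{t,0\}$. This mapping acts only on the $v$-coordinate, as a continuous piecewise linear function with slopes $\pm1$. So it is nonexpansive. It moves each point by at most $|\xi|\rho$. Since $\langle e^{i\varphi}\xi,v\rangle=-|\xi|\sin(\varphi-\rho/2)$, it reflects $\xi$ to $e^{i\rho}\xi$, and it fixes $te^{i\varphi}\xi$ whenever $t\ge0$ and $\rho/2\le\varphi\le\pi$.

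Choose mutually orthogonal planes $E_1,E_2,\dots$ in $H$. Choose $x_1\in\bigoplus_jE_j$ with all components nonzero and $\|x_1\|<R_*:=cd/4$. Each $T_n$ will act separately on these planes and vanish on their orthogonal complement.

We define $T_n$ in successive stages. Suppose that the index $n$ belongs to stage $j$. Let $\xi_n$ be the component of $x_n$ in $E_j$, and put $R_n=|\xi_n|$ and $\rho_n=\min\{1/2,\delta_n/R_n\}$. Then:

- on $E_j$, let $T_n=e^{i\theta_n}Q_{\xi_n,\rho_n}$;
- on $E_k$ with $k>j$, let $T_n$ be the rotation by $\theta_n$;
- on $E_k$ with $k<j$, let $T_n$ be the rotation by $\theta_{N_k}$, where $N_k$ is the last index of stage $k$.

Stage $j$ ends at the first of its indices $n$ for which the $E_j$-component of $x_{n+1}$ has norm at least $R_*$.

Before stage $j$, the norm of the $E_j$-component is multiplied at each step by $(1-\alpha_n/2)M(\theta_n,0)\in(0,1]$. During stage $j$, the $E_j$-component of $y_n$ is
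$$(1-\alpha_n/2)\big(1-h+he^{i(\theta_n+\rho_n)}\big)\xi_n .$$
As $h>1$, the middle factor has argument in $[\theta_n+\rho_n,\pi)$. So this component is fixed by $Q_{\xi_n,\rho_n}$. By (3.8), the $E_j$-component of $x_{n+1}$ has norm
$$(1-\alpha_n/2)M(\theta_n,\rho_n)R_n. \tag{3.13}$$
In particular, $0<R_n<R_*<1$ throughout the stage. Hence the construction is well defined and $\delta_n\le\rho_n\le1/2$.

**Step 4.** Every stage ends.

Suppose that one does not. By (3.11) and (3.13), throughout that stage,
$$R_{n+1}\ge(1-\alpha_n/2)\big(1+c\rho_n(\theta_n+\rho_n)\big)R_n\ge R_n/2 .$$
If $n$ is large and $R_n\le2\delta_n$, then $\rho_n=1/2$ and $R_{n+1}\ge(1+c/8)R_n$. Since $\{R_n\}$ is bounded, we must have $R_n>2\delta_n$ for some large $n$.

From that index on, $R_n\ge\delta_n$. Indeed, $\{\delta_n\}$ is nonincreasing, $R_n$ increases when $R_n\le2\delta_n$, and it is at worst halved otherwise. Therefore $R_n\rho_n\ge\delta_n/2$ for all large $n$, and
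$$R_{n+1}\ge(1-\alpha_n/2)\big(R_n+c\delta_n\theta_n/2\big).$$
On a sufficiently late interval (3.12), we have $\prod_{n=k}^l(1-\alpha_n/2)\ge1/2$. Hence $R_{l+1}\ge cd/4=R_*$, a contradiction.

**Step 5.** The family violates (i).

Let $V_n$ be the linear mapping obtained from $T_n$ by omitting $Q_{\xi_n,\rho_n}$. Then $\|T_nz-V_nz\|\le R_n\rho_n\le\delta_n$. Each rotation angle changes by at most $\delta_n$ from $n$ to $n+1$, so $\|V_{n+1}-V_n\|\le\delta_n$. Thus
$$\|S_{n+1}z-S_nz\|\le h\delta_n(2+\|z\|)\le\varepsilon_n(1+\|z\|).$$

Let $T$ rotate each $E_j$ by $\theta_{N_j}\in(0,1/2]$ and vanish on the orthogonal complement of the planes. Let $z_k$ denote the $E_k$-component of $z$. In stage $j$, we have $\|T_nz-Tz\|^2\le4\sum_{k\ge j}|z_k|^2$. Hence $S_n\to S=(1-h)I+hT$ pointwise.

Since $Fix(S)=\{0\}$ and every $S_n$ fixes $0$, we have $Fix(S)=\bigcap_nFix(S_n)=\{0\}$. However, $\|x_{N_j+1}\|\ge R_*$ for every $j$. So $\{x_n\}$ does not converge to $q=0$. □

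For a single mapping, we obtain the exact range of $\kappa$.

**Corollary 3.3.** *Let $\{\alpha_n\}\subset[0,1]$ satisfy (I), and take $S_n=S$ in (1.3).*

(i) *Let $S$ be a $\kappa$-strict pseudocontraction with a fixed point, where $0<\kappa\le3-2\sqrt2$. Let $F,f,\mu,\gamma$ be as in Theorem 3.1. If*
$$\Big|\beta_n-\frac{1-\kappa}2\Big|\le\frac12\sqrt{1-6\kappa+\kappa^2}\quad\text{for all }n,$$
*then $\{x_n\}$ converges strongly to the solution of (1.4). The choice $\beta_n=\sqrt2-1$ works for all these values of $\kappa$.*

(ii) *If $3-2\sqrt2<\kappa<1$, there is a linear $\kappa$-strict pseudocontraction $S$ on $\mathbb R^2$ such that, for $F=I$, $\mu=1/2$ and $f=0$, we have $\|x_n\|\to\infty$ for every $x_1\ne0$ and every $\{\beta_n\}\subset[0,1]$.*

*Proof.* The condition in (i) is equivalent to $\kappa\le\beta_n(1-\kappa-\beta_n)$. It implies $\beta_n\ge\kappa$ and $\kappa+\beta_n\le1-\kappa$. So Theorem 3.1 applies with $\varepsilon_n=0$. For $\beta=\sqrt2-1$, we have $\beta(1-\beta)/(1+\beta)=3-2\sqrt2$.

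In (ii), $A=\kappa/(1-\kappa)^2>1/4$. Choose $\theta$ with $(1+As(\theta))(1-s(\theta)/4)>1$, and let $S$ be multiplication by $1-h+he^{i\theta}$. Since $B\le1/4$ for every $\beta$, the factors $M(\theta,0)$ in (3.9) exceed a fixed number greater than $1$, whatever $\beta_n$ is. □

The next corollary allows a projected step longer than the classical bound $2/\Lambda$.

**Corollary 3.4.** *Let $P_E$ be the metric projection onto a nonempty closed convex set $E\subset H$. Let $\Lambda>0$, and let $\Phi:H\to H$ satisfy $\langle\Phi x-\Phi y,x-y\rangle\ge\Lambda^{-1}\|\Phi x-\Phi y\|^2$ for all $x,y$. Assume that*
$$C=\{x\in E:\langle\Phi x,z-x\rangle\ge0\text{ for all }z\in E\}\ne\emptyset .$$
*Take $S_n=P_E(I-t\Phi)$ with $0<t\le(8-4\sqrt2)/\Lambda$, and $\beta_n=\sqrt2-1$. If (I) holds and $F,f,\mu,\gamma$ are as in Theorem 3.1, then (1.3) converges strongly to the solution of (1.4).*

*Proof.* The mapping $S=P_E(I-t\Phi)$ has $Fix(S)=C$. Put $a=(x-Sx)-(y-Sy)$ and $d=\Phi x-\Phi y$. Firm nonexpansiveness of $P_E$ gives $\langle a-td,x-y-a\rangle\ge0$. Hence
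$$\langle a,x-y\rangle\ge\|a\|^2+\frac t\Lambda\|d\|^2-t\langle d,a\rangle\ge\Big(1-\frac{t\Lambda}4\Big)\|a\|^2\ge(\sqrt2-1)\|a\|^2 .$$
This is (2.1) with $\kappa=3-2\sqrt2$, so Corollary 3.3 applies. □

**Remark 3.5.** Theorem 3.1 contains Theorem 2.4. For nonexpansive mappings, (3.1) always holds with $\varepsilon_n=2(1+\|q\|)$, and (IV) holds because $t_n=0$. Condition (II) reduces to $\limsup\beta_n<1$. Either alternative in condition (III) of Theorem 2.4 makes $\{|\alpha_{n+1}-\alpha_n|\}$ negligible.

**Remark 3.6.** The proof uses (3.1) only at $z=x_{n+1}$. So if $\{x_n\}$ is known to be bounded, then (3.1) and (IV) may be replaced by the summability condition on bounded sets in Theorem 2.4.

**Remark 3.7.** For $\kappa>0$, grouping the two steps does not in general produce a nonexpansive mapping. On $\mathbb R$, the mapping $Sx=x-\frac2{1-\kappa}\min\{x,1\}$ satisfies (2.1). For every $\beta>0$, the composition $S((1-\beta)I+\beta S)$ has slope $-\frac{1+\kappa}{1-\kappa}<-1$ just to the right of $1$.

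**Remark 3.8.** For $\alpha_n=1/n$ and $\varepsilon_n=n^{-s}$ with $s>0$, the condition of Theorem 3.2 is $s>1/2$ in the interior of the parameter region and $s>3/4$ on its boundary. Summability of $\{\varepsilon_n\}$ would require $s>1$. Theorem 3.2 concerns constant $\kappa$ and $\beta$; we do not claim that (II) is necessary for variable parameters.
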